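\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\unf}{\mathrm{unf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Preventing Fairness Gerrymandering without an Auditing Oracle:\\
Auditing and Learning Intersections in Latent-Variable Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auditing a classifier for fairness on every intersection of $n$ protected attributes amounts to agnostically learning conjunctions. The fastest published algorithm for general populations takes time $2^{\tilde O(n^{1/3})}$. Faster methods based on polynomial regression work when the attributes are independent or weakly dependent, but they can fail when the attributes share hidden causes.

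We give an auditor that is correct on every population and runs in \emph{quasi-polynomial} time on every population that can be sampled by a polynomial-size constant-depth circuit. The guarantee also covers mixtures of polynomially many product distributions, hidden Markov models, constant-depth noisy-OR networks, and graphical models of polylogarithmic treewidth with arbitrary hidden nodes and interaction strengths. The auditor is not given the model and does not learn it. The hidden variables may even be cryptographically hard to recover. Under the same distributions we obtain quasi-polynomial algorithms for agnostically learning conjunctions and for PAC learning polynomial-size DNF formulas from random examples.

The algorithm computes Lov\'asz theta numbers of a conflict graph built from the data. Our main theorem shows that the solutions of this semidefinite program are close to low-degree polynomials in the hidden variables, although those variables appear nowhere in the program.
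\end{abstract}

\section{Introduction}

A classifier can treat each protected attribute evenly and still discriminate against a combination of them. Kearns, Neel, Roth and Wu \cite{KNRW} called this \emph{fairness gerrymandering}. They proved that detecting it is equivalent to weak agnostic learning of the subgroups, and showed how to prevent it given an oracle for that task. They also proposed that the task, though hard in the worst case, is solvable on the populations that actually arise.

For which populations can this be proved? We study the basic case of intersectional subgroups, that is, conjunctions of protected attributes. The standard tool is polynomial regression \cite{KKMS}, which examines the low-order marginals of the data. Protected attributes, however, are correlated through causes that an auditor does not observe, and then low-order marginals can say nothing.

\begin{example}\label{ex}
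Bogdanov et al.\ \cite{BDF} construct two distributions on $\{0,1\}^n$, each sampled by polynomial-size decision trees, that agree on all marginals of some order $k=\Omega(\sqrt n)$. Their probabilities of the all-zero string differ by a constant. Let a hidden fair coin choose the distribution of each individual's attributes, and let the classifier accept exactly when the coin is heads. This classifier has perfect statistical parity on every subgroup defined by $k$ attributes. Yet it is $\Omega(1)$-unfair to the intersection ``all attributes are zero''. In particular, no polynomial of degree $k$ approximates that intersection to small constant error in $L_1$.
\end{example}

One might try to fit a model of the population and infer the hidden variables. In general this is believed to be intractable. Learning hidden Markov models is as hard as learning noisy parities \cite{KMRRSS}, and very shallow circuits compute one-way functions under standard assumptions \cite{AIK}. We show that auditing requires neither step.

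\subsection{Our Results}

Call a population \emph{shallow} if its protected attributes can be approximately sampled by a constant-depth circuit of quasi-polynomial size. Nothing is assumed about the classifier, the labels or the unprotected attributes. We prove the following.
\begin{itemize}
\item \textbf{Auditing and agnostic learning} (Theorem~\ref{thm:csc}, Corollary~\ref{cor:audit}). On every population, our auditor finds a subgroup whose unfairness is at least that of the worst intersection, minus $\eps$. On shallow populations it takes quasi-polynomial time for any inverse-polynomial $\eps$. The same holds for agnostically learning conjunctions to error $\mathrm{OPT}+\eps$.
\item \textbf{A structure theorem} (Theorem~\ref{thm:main}). On a quasi-polynomial sample from a shallow population, the Lov\'asz theta function certifies that no conjunction correlates with random labels.
\item \textbf{Fair learning} (Theorem~\ref{thm:fair}). On shallow populations, a classifier that is fair to all intersections can be trained in quasi-polynomial time with an oracle for the hypothesis class alone.
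\item \textbf{Learning DNF} (Theorem~\ref{thm:dnf}). Polynomial-size DNF formulas are PAC learnable in quasi-polynomial time under every shallow distribution.
\end{itemize}

The results have limits. The subgroup we return can be evaluated in quasi-polynomial time but need not be a conjunction, and our fair learner competes with a more constrained benchmark than that of \cite{KNRW}. Both relaxations are necessary unless NP has randomized quasi-polynomial algorithms (Remark~\ref{rem:hard}). Polynomial time is not to be expected either: already for independent uniform attributes, it would detect noisy parities of $\log n$ variables. Our exponents are large, and we make no claim of practicality. We do not obtain quasi-polynomial time for all populations, or for linear threshold subgroups.

\subsection{Further Related Work}

Agnostic learning of conjunctions goes back to \cite{KSS}. Without distributional assumptions, the best published running time that we know of is $2^{\tilde O(n^{1/3})}$, both for this problem \cite{DKR} and for DNF \cite{KS}. We know of no better bound for the class of shallow distributions. Auditing under Gaussian attributes is studied in \cite{HHJ}.

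Quasi-polynomial learning of constant-depth circuits began with the uniform distribution \cite{LMN}. Low-degree methods were extended to general product distributions and small mixtures of them \cite{BOW}, and uniform-distribution learners were lifted to distributions described by decision trees \cite{BLMT}. The closest results are those of Chandrasekaran et al.\ \cite{CGMV} and Feng et al.\ \cite{FYYZ}, who learn constant-depth circuits under families of graphical models. Their concept classes are larger than ours. They proceed by low-degree approximation in the \emph{observed} variables, which Example~\ref{ex} rules out here. Since our algorithm checks its own guarantee, it is also a tester-learner in the spirit of \cite{RV}.

Several ingredients are borrowed. The conflict graph is of the type introduced in \cite{FGLSS}. The passage from refutation to learning in Lemma~\ref{lem:hybrid} is the known random-playout or hybrid argument \cite{CS,Vadhan,KL}. Bounding the Rademacher complexity of a semidefinite relaxation is the approach of \cite{RS,BM}. Splitting a DNF according to its first satisfied term is central to the proofs of Bazzi's theorem \cite{Bazzi,Razborov}. Lemma~\ref{lem:key} uses the Rademacher--Menshov dyadic decomposition and the ``hole-filling'' iteration of elliptic regularity theory. The new contribution is the analysis in Section~\ref{sec:proof}.

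\section{Model and Preliminaries}

An individual has protected attributes $x\in\{0,1\}^n$, unprotected attributes $x'$, and a label $y\in\{0,1\}$. Individuals are drawn independently from an unknown distribution. We write $\mu$ for the law of $x$ and call it the population. A possibly randomized classifier makes a decision $D=D(x,x')\in\{0,1\}$, and an auditor sees samples of $(x,y,D)$. Let $\cG$ be the class of all conjunctions of the $2n$ literals, including contradictory ones. Logarithms are to base two.

\begin{definition}[Subgroup fairness \cite{KNRW}]
Let $\omega=1$ for statistical parity, and $\omega=\one[y=0]$ for false positive fairness. Let $\bar D=\E[\omega D]/\E[\omega]$ be the base rate, with $0/0=0$. The unfairness of $D$ on a subgroup $g:\{0,1\}^n\to\{0,1\}$ is
\[
\unf(g,D)=\bigl|\E[g(x)\,\omega\,(D-\bar D)]\bigr|.
\]
We say $D$ is $\gamma$-fair for a class of subgroups if $\unf(g,D)\le\gamma$ for every $g$ in the class.
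\end{definition}

This is the product of subgroup size and disparity that is written $\alpha\beta$ in \cite{KNRW}.

\begin{definition}[Shallow population]
A population $\mu$ is $(s,d,\eta)$-shallow if it is within total variation distance $\eta$ of the law of $\Gamma(u)$. Here $u$ is uniform in $\{\pm1\}^N$, and $\Gamma$ is a circuit with $n$ outputs, depth at most $d$, and at most $s$ AND and OR gates of unbounded fan-in, with negations free. We assume $s\ge\max(n,N,2)$ and $d\ge2$. The bits of $u$ are the \emph{latent variables}.
\end{definition}

\begin{claim}\label{cl:examples}
For inverse-polynomial $\eta$, the following are $(s,O(1),\eta)$-shallow with $\log s=\mathrm{polylog}(n)$.
\begin{enumerate}
\item[(a)] Populations in which each attribute adaptively reads polylogarithmically many of a quasi-polynomial number of independent factors, each taking quasi-polynomially many values.
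\item[(b)] Marginals of graphical models with polynomially many nodes and states, and polylogarithmic treewidth. These include mixtures of product distributions, hidden Markov models and latent trees.
\item[(c)] Marginals of noisy-OR networks of polynomial size and constant depth.
\end{enumerate}
\end{claim}

The proof is in Appendix~\ref{app}. We use three standard results.

\paragraph{The Lov\'asz theta function.}
A \emph{representation} of a graph consists of a unit vector $v$ and a vector $z_P$ for each vertex $P$. It must satisfy $\ip{v}{z_P}=\|z_P\|^2$ for every vertex, and $\ip{z_P}{z_{P'}}=0$ for every edge $PP'$.

\begin{theorem}[\cite{GLS}, Chapter 9]\label{thm:theta}
Given a graph with rational vertex weights $w_P$, the maximum of $\sum_Pw_P\|z_P\|^2$ over all representations can be computed to additive error $\eps$ in time polynomial in the input length and $\log(1/\eps)$.
\end{theorem}

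\paragraph{Constant-depth circuits.}
A $p$-random restriction leaves each variable free independently with probability $p$, and fixes the others uniformly. We write $\chi_S(u)=\prod_{l\in S}u_l$.

\begin{theorem}[\cite{Hastad,LMN}]\label{thm:switch}
There is an absolute constant $c_1\ge1$ such that, for $t\ge1$ and $p=(c_1t)^{-d}$, a $p$-random restriction of a size-$s$ depth-$d$ circuit has a decision tree of depth at most $t$, except with probability $s2^{-t}$.
\end{theorem}

\begin{theorem}[\cite{Tal}]\label{thm:tal}
For $\kappa\in(0,1/2)$, a size-$s$ depth-$d$ circuit is within $L_2$ distance $\kappa$, under the uniform distribution, of its Fourier truncation at degree $O(\log s)^{d-1}\log(1/\kappa)$.
\end{theorem}

\section{Auditing with the Theta Function}\label{sec:audit}

Our main algorithmic result is an improper cost-sensitive classification algorithm for $\cG$.

\begin{theorem}\label{thm:csc}
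There are an absolute constant $c_0>0$ and an algorithm with the following properties. It receives $\eps,\delta\in(0,1/2)$ and samples from any distribution of pairs $(x,c)\in\{0,1\}^n\times[-1,1]$. With probability $1-\delta$ it outputs a circuit $\hat g:\{0,1\}^n\to\{0,1\}$ with
\[
\E[c\,\hat g(x)]\ge\max_{g\in\cG}\E[c\,g(x)]-\eps .
\]
If the law of $x$ is $(s,d,c_0\eps^2)$-shallow, then on the same event the running time is at most
\[
\exp\bigl((\log(s/\eps))^{O(d)}\bigr)\cdot\mathrm{polylog}(1/\delta).
\]
The algorithm is not given $s$, $d$ or the sampler.
\end{theorem}

\subsection{The Conflict Graph}

Number the literals $1,\dots,2n$, and let $\infty$ be a further index larger than all of them. For a sample $\bx=(x_1,\dots,x_m)$, define a graph as follows.
\begin{itemize}
\item There is a vertex $(a,i)$ whenever $x_a$ violates literal $i$, and a vertex $(a,\infty)$ for every $a$.
\item Vertices $(a,i)$ and $(b,i')$ with $i<i'$ are adjacent if $x_b$ violates literal $i$.
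\end{itemize}
Vertex $(a,i)$ asserts that $i$ is the first literal of an unknown conjunction that $x_a$ violates, and $(a,\infty)$ asserts that $x_a$ violates none. Adjacent vertices make incompatible assertions.

For fixed $a$ the vertices $(a,i)$ form a clique. Hence every representation satisfies
\begin{equation}\label{eq:def}
\mathrm{def}(a):=\Bigl\|v-\sum_iz_{a,i}\Bigr\|^2=1-\sum_i\|z_{a,i}\|^2\ge0 .
\end{equation}
Put $h_a=\|z_{a,\infty}\|^2\in[0,1]$. For $c\in\mathbb R^m$ define
\[
V(\bx,c)=\max_{\text{representations}}\ \sum_{a=1}^m\bigl(c_ah_a-m\cdot\mathrm{def}(a)\bigr).
\]
Up to the additive constant $m^2$ this is a weighted theta number, so Theorem~\ref{thm:theta} computes it. It is convex in $c$. The true assertions of a conjunction form an independent set. Assigning $v$ to those vertices and $0$ to the others shows that
\begin{equation}\label{eq:relax}
V(\bx,c)\ge\max_{g\in\cG}\sum_ac_a\,g(x_a)\ge0 .
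\end{equation}
The ability of the relaxation to fit noise is measured by
\[
R_m(\mu)=\tfrac1m\,\E\,V(\bx,\sigma),\qquad \bx\sim\mu^m,\quad\sigma\text{ uniform in }\{\pm1\}^m.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c_2$ such that, if $\mu$ is $(s,d,\eta)$-shallow, $\eps\in(0,1/2)$ and $m\ge\exp((\log(s/\eps))^{c_2d})$, then $R_m(\mu)\le c_2(\eps+\sqrt\eta)$.
\end{theorem}

We prove this in Section~\ref{sec:proof}, after deriving its consequences for auditing.

\subsection{From the Relaxation to an Auditor}

Draw $(x_1,c_1),\dots,(x_m,c_m)$, and round each $c_a$ to a random sign $\tilde c_a$ of mean $c_a$. Draw uniform signs $\sigma$ and a uniform index $k\in[m]$. For a point $x$, let $V_\pm(x)$ be the value of $V$ on the sample with $x_k$ replaced by $x$, and with costs
\[
(\tilde c_1,\dots,\tilde c_{k-1},\pm1,\sigma_{k+1},\dots,\sigma_m).
\]
Define the random predictor $H(x)=(V_+(x)-V_-(x))/2$.

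\begin{lemma}\label{lem:hybrid}
$H$ takes values in $[0,1]$. Over the choice of $H$ and a fresh pair $(x,c)$,
\[
\E[c\,H(x)]\ge\max_{g\in\cG}\E[c\,g(x)]-R_m(\mu).
\]
\end{lemma}

\begin{proof}
Raising the $k$th cost by $2$ raises the objective of each representation by $2h_k\in[0,2]$. This gives the first statement.

Let $\Phi_k=\E\,V(\bx,(\tilde c_1,\dots,\tilde c_k,\sigma_{k+1},\dots,\sigma_m))$. For a sign $\tau$ we have $V_\tau=(V_++V_-)/2+\tau H$. Also, $H$ does not depend on $(x_k,\tilde c_k)$. Therefore $\Phi_k-\Phi_{k-1}=\E[cH(x)\mid k]$. Averaging over $k$ gives $\E[cH(x)]=(\Phi_m-\Phi_0)/m$. Finally, $\Phi_0=mR_m(\mu)$, and $\Phi_m\ge m\max_g\E[c\,g(x)]$ by \eqref{eq:relax}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csc}]
For $m=2,4,8,\dots$, estimate $R_m(\mu)$ to within $\eps/16$, with failure probability $\delta/(4m)$. Since $V(\bx,\sigma)/m\in[0,1]$, this takes $O(\eps^{-2}\log(m/\delta))$ independent trials. Stop when the estimate is at most $3\eps/16$.

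If all estimates are accurate, then $R_m(\mu)\le\eps/4$ when we stop, and we stop no later than the first $m$ with $R_m(\mu)\le\eps/8$. Theorem~\ref{thm:main} gives the stated bound on this $m$. It also gives termination for every $\mu$, because every distribution is arbitrarily close to the output of some depth-two circuit.

Now average $O(\eps^{-2}\log(1/\delta))$ independent copies of $H$, each computed to accuracy $\eps/8$ and clipped to $[0,1]$. By Lemma~\ref{lem:hybrid} and Hoeffding's inequality, the average $\bar H$ satisfies $\E[c\bar H]\ge\max_g\E[cg]-\eps/2$ with probability $1-\delta/4$.

Let $q=\lceil4/\eps\rceil$. The average of the functions $\one[\bar H\ge l/q]$ over $l\in[q]$ is within $\eps/4$ of $\bar H$ everywhere. Choose the best of them on a fresh sample. With probability $1-\delta/4$ this loses at most another $\eps/4$.
\end{proof}

\begin{corollary}\label{cor:audit}
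With the success probability and running time of Theorem~\ref{thm:csc}, after decreasing $c_0$, one can:
\begin{enumerate}
\item[(a)] agnostically learn conjunctions to error $\mathrm{OPT}+\eps$;
\item[(b)] for any classifier $D$ and either notion of fairness, find a subgroup $\hat g$ with $\unf(\hat g,D)\ge\max_{g\in\cG}\unf(g,D)-\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) take $c=2y-1$, since $\Pr[g(x)\ne y]=\E y-\E[cg]$.

For (b), the empirical base rate $\hat D$ of $O(\eps^{-2}\log(1/\delta))$ samples satisfies $\E[\omega]\,|\hat D-\bar D|\le\eps/8$ with probability $1-\delta/4$. Apply Theorem~\ref{thm:csc} with accuracy $\eps/4$ to each of the costs $c=\pm\omega(D-\hat D)$. Keep the better output according to a fresh sample.
\end{proof}

Thus, if the measured unfairness of $\hat g$ is small, the auditor can declare $D$ fair to all intersections. That verdict is valid whether or not the population is shallow.

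\section{Analysis of the Relaxation}\label{sec:proof}

\paragraph{Overview of the proof.}
We show that $z_{a,\infty}$ is close to a low-degree polynomial in the latent string $u_a$ of individual $a$. Such a function cannot fit random signs. The usual tools do not apply to it directly. It is vector-valued, need not come from any conjunction, and is defined only on a sparse sample whose points are far apart. We proceed in steps.
\begin{itemize}
\item \textbf{Step 1: Orthogonality forces low degree.} We prove an abstract lemma. A family of vectors has a small Fourier tail if each pair satisfies one kind of relation, involving a small set of variables.
\item \textbf{Step 2: Short certificates.} We choose a random set $J$ of latent variables. Given the variables outside $J$, each violated literal is certified by a few variables in $J$. We split the vectors according to these certificates.
\item \textbf{Step 3: The edges give the relations.} The required relations follow from the edges of the conflict graph, up to an error caused by truncating the degree outside $J$. That error involves only large sets which barely meet $J$, so it is tiny for random $J$.
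\end{itemize}

\subsection{Orthogonality Forces Low Degree}

\begin{lemma}\label{lem:key}
Let $r,t\ge1$ and $L\ge2$ be integers, and put $\Lambda=\lceil\log L\rceil$ and $K=1600r^2\Lambda^2t^3$. Let $J$ be a finite set. Let $E_T$, for $T\subseteq J$ with $|T|\le K$, be mutually orthogonal subspaces of a Euclidean space, and write $f^T$ for the projection of $f$ onto $E_T$.

Let $(f_j)$ be an ordered family of at most $L$ pairwise orthogonal vectors with $\sum_j\|f_j\|^2\le1$. Let $C_j\subseteq J$ have size at most $t$. Suppose that:
\begin{enumerate}
\item[(i)] the squared distance from $\sum_jf_j$ to $E_\emptyset$ is at most $\zeta$;
\item[(ii)] for every $\phi:\mathbb Z\to[0,1]$ that vanishes above $K-t$,
\[
\sum_{j<j'}\Bigl|\sum_T\phi(|T\setminus C_j|)\,\ip{f_j^T}{f_{j'}^T}\Bigr|\le\xi .
\]
\end{enumerate}
Then each $f_j$ has squared distance at most $2^{-r}+2\zeta+8\xi$ from $\bigoplus_TE_T$.
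\end{lemma}

\begin{proof}
A \emph{labeling} is a family $\alpha=(\alpha_j)$ of vectors of norm at most $1$ in any Euclidean space. Put $F_\alpha=\sum_jf_j\otimes\alpha_j$, and let the projections act on the first factor. Define
\[
\tau_k(F)=\|F\|^2-\sum_{|T|\le k}\|F^T\|^2,\qquad \tau_k=\sup_\alpha\tau_k(F_\alpha).
\]
Orthogonality of the $f_j$ gives $\tau_0\le1$. Let $\ell=1280r\Lambda^2t^2$. Then $rt\ell\le K-t$ and $2\sqrt{Kt}/\ell=1/(16\Lambda)$. We will prove that
\begin{equation}\label{eq:halve}
\tau_{k+t\ell}\le\tfrac12\tau_k+\zeta+4\xi\qquad\text{for }0\le k\le(r-1)t\ell .
\end{equation}
Applying this $r$ times proves the lemma, since each $f_j$ is of the form $F_\alpha$.

\emph{A smooth cutoff.} Let $\phi(e)=\Pr[e\le k+Y_1+\dots+Y_t]$, where the $Y_l$ are independent and uniform on $\{0,\dots,\ell-1\}$. Then $\phi(e)=1$ for $e\le k$, and $\phi(e)=0$ for $e>k+t\ell$. Write $\nabla\phi(e)=\phi(e)-\phi(e-1)$. The first difference of the law of each $Y_l$ has $\ell_1$ norm $2/\ell$. Hence, for $1\le\rho\le t$,
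\begin{equation}\label{eq:smooth}
|\nabla^\rho\phi|\le(2/\ell)^\rho,\qquad\text{and}\qquad\nabla^\rho\phi(e)=0\ \text{ for }e\le k .
\end{equation}

\emph{Reduction to off-diagonal terms.} Define
\[
B(F,F')=\ip F{F'}-\sum_T\phi(|T|)\ip{F^T}{F'^T},\qquad b_{jj'}=B(f_j,f_{j'}).
\]
Then $0\le\tau_{k+t\ell}(F)\le B(F,F)\le\tau_0(F)$. So $b_{jj}\ge0$, and $\sum_{j,j'}b_{jj'}\le\zeta$ by (i). It follows that
\[
B(F_\alpha,F_\alpha)\le\sum_jb_{jj}+2\sum_{j<j'}\ip{\alpha_j}{\alpha_{j'}}b_{jj'}
\le\zeta-2\sum_{j<j'}b_{jj'}+2\sum_{j<j'}\ip{\alpha_j}{\alpha_{j'}}b_{jj'} .
\]
The first sum on the right is the second sum for the constant labeling. Thus \eqref{eq:halve} follows once we show, for every labeling, that
\begin{equation}\label{eq:off}
\Bigl|\sum_{j<j'}\ip{\alpha_j}{\alpha_{j'}}b_{jj'}\Bigr|\le\xi+\tau_k/15 .
\end{equation}

\emph{Removing the order.} Write the indices as $\Lambda$-bit strings, and take orthonormal vectors $e_\pi$ indexed by strings $\pi$. Let $\iota_j$ be the sum of the $e_\pi$ such that $\pi0$ is a prefix of $j$. Define $\iota'_j$ in the same way with $\pi1$. These vectors have norm at most $\sqrt\Lambda$, and $\ip{\iota_j}{\iota'_{j'}}=\one[j<j']$. So $\beta_j=\alpha_j\otimes\iota_j/\sqrt\Lambda$ and $\beta'_j=\alpha_j\otimes\iota'_j/\sqrt\Lambda$ are labelings, and
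\[
\one[j<j']\,\ip{\alpha_j}{\alpha_{j'}}=\Lambda\ip{\beta_j}{\beta'_{j'}} .
\]

\emph{Using (ii).} For $j\ne j'$ we have $b_{jj'}=-\sum_T\phi(|T|)\ip{f_j^T}{f_{j'}^T}$. Expanding $(1-\nabla)^{|T\cap C_j|}$ gives the identity
\[
\phi(|T\setminus C_j|)=\phi(|T|)+\sum_{\rho=1}^t(-1)^\rho\,\nabla^\rho\phi(|T|)\sum_{S\subseteq T,\ |S|=\rho}\one[S\subseteq C_j].
\]
Put $F_{\beta,S}=\sum_{j:\,S\subseteq C_j}f_j\otimes\beta_j$. By (ii) and \eqref{eq:smooth}, the left side of \eqref{eq:off} is at most
\begin{equation}\label{eq:newton}
\xi+\Lambda\sum_{\rho=1}^t(2/\ell)^\rho\sum_{k<|T|\le K}\ \sum_{S\subseteq T,\ |S|=\rho}\bigl|\ip{F_{\beta,S}^T}{F_{\beta'}^T}\bigr| .
\end{equation}
The vectors $\beta_j\otimes(\one[S\subseteq C_j])_{|S|=\rho}$ have squared norm at most $t^\rho$. After rescaling they form another labeling, so
\[
\sum_{|S|=\rho}\tau_k(F_{\beta,S})\le t^\rho\tau_k .
\]
Each $T$ has at most $K^\rho$ subsets of size $\rho$. By Cauchy--Schwarz over the pairs $(T,S)$, the inner double sum in \eqref{eq:newton} is at most $\sqrt{t^\rho\tau_k}\sqrt{K^\rho\tau_k}$. Hence \eqref{eq:newton} is at most
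\[
\xi+\Lambda\tau_k\sum_{\rho\ge1}(16\Lambda)^{-\rho}\le\xi+\tau_k/15.\qedhere
\]
\end{proof}

\subsection{Short Certificates}

Fix $\mu$, $\Gamma$ and $\eps$ as in Theorem~\ref{thm:main}, and put
\[
\lambda=\log(s/\eps),\quad t=\lceil2\lambda\rceil,\quad p=(c_1t)^{-d},\quad L=2n(2N+1)^t+1,\quad r=\lceil2\log(1/\eps)\rceil .
\]
Let $K=\lambda^{O(1)}$ be as in Lemma~\ref{lem:key}. Let $\Gamma_i(u)$ be the indicator that $\Gamma(u)$ violates literal $i$. Let $J\subseteq[N]$ contain each element independently with probability $p$.

A \emph{certificate} is a triple $j=(i,C,w)$ with $i\in[2n]$, $C\subseteq J$, $|C|\le t$ and $w\in\{\pm1\}^C$. Write $i(j)=i$ and $C_j=C$. Order the certificates so that $i(j)$ is nondecreasing. Append a last index $\infty$, with $i(\infty)=\infty$ and $C_\infty=\emptyset$. There are at most $L$ indices.

For $j=(i,C,w)$, let $\psi_j(u)$ be the indicator that $\Gamma_i(u')=1$ for every $u'$ which agrees with $u$ outside $J$, equals $w$ on $C$, and has at most $t$ entries $-1$ in $J\setminus C$. Thus $\psi_j$ depends only on variables outside $J$. Say that $j$ \emph{holds at} $u$ if $\psi_j(u)=1$ and $u_C=w$.

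Call $u$ \emph{consistent} if, for every $i$, we have $\Gamma_i(u)=1$ exactly when some certificate $j$ with $i(j)=i$ holds at $u$.

\begin{claim}\label{cl:cons}
Over $J$ and uniform $u$, the probability that $u$ is inconsistent is at most $\eps^2$.
\end{claim}

\begin{proof}
Fix the bits of $u$ outside $J$. By Theorem~\ref{thm:switch}, except with probability $ns2^{-t}\le\eps^2$, every $\Gamma_i$ becomes a decision tree of depth at most $t$. Assume that this happens.

If $\Gamma_i(u)=1$, the path followed by $u$ gives a certificate that holds. Conversely, suppose that $(i,C,w)$ holds. After also fixing $u_C=w$, the function $\Gamma_i$ has degree at most $t$ and equals $1$ on a Hamming ball of radius $t$. It is therefore identically $1$.
\end{proof}

Let $A_j(u)$ indicate that $u$ is consistent and that $j$ is the first certificate for literal $i(j)$ that holds at $u$. Let $A_\infty(u)$ indicate that $u$ is consistent. For each $J$, the definitions give circuits of depth at most $d+5$ and size $\exp(O(\lambda^2))$ for all the $\psi_j$ and $A_j$.

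Put $\kappa=\eps^2/L^2$. We choose the remaining parameters in the following order, using Theorem~\ref{thm:tal}. Their values do not depend on $J$.
\begin{enumerate}
\item Choose $W$ so that the degree-$W$ truncation $P_j$ of each $\psi_j$ has $L_2$ error at most $\kappa$. The coefficients of $P_j$ have absolute sum at most $M=(N+1)^W$.
\item Choose $W'$ so that the degree-$W'$ truncation $P'_j$ of each $A_j$ has $L_2$ error at most $\kappa/M$. The coefficients of $P'_j$ have absolute sum at most $M'=(N+1)^{W'}$.
\item Choose an integer $Q\ge4(K+W+W')/p$ such that $MM'e^{-pQ/32}\le\kappa$.
\end{enumerate}
All of $W$, $W'$ and $Q$ can be taken to be $\lambda^{O(d)}$. We may therefore assume that $m\ge(N+1)^{8Q}\eps^{-8}$.

\subsection{Fourier Analysis on the Sample}

Couple the sample with independent uniform strings $u_a$ so that $\Pr[x_a\ne\Gamma(u_a)]\le\eta$. The sample, the signs $\sigma$ and the set $J$ are independent.

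For each $(\bx,\sigma)$, fix an optimal representation for $V(\bx,\sigma)$. It does not depend on $J$. Since $V\ge0$ and $\sum_a\sigma_ah_a\le m$, it satisfies
\begin{equation}\label{eq:smalldef}
\sum_a\mathrm{def}(a)\le1 .
\end{equation}

We first make the low-degree characters exactly orthonormal, as in \cite{AGM}. Let $\mathrm{bias}(S)=\frac1m\sum_a\chi_S(u_a)$. Let $\mathcal E$ be the event that $\sum_{1\le|S|\le4Q}|\mathrm{bias}(S)|\le\eps^2$. Since $\E|\mathrm{bias}(S)|\le m^{-1/2}$, Markov's inequality gives $\Pr[\mathcal E]\ge1-\eps^2$.

On $\mathcal E$, define a probability measure $\nu$ on the disjoint union of $[m]$ and $\{\pm1\}^N$. Each $a\in[m]$ has mass $(1-\eps^2)/m$, and each $u\in\{\pm1\}^N$ has mass
\[
2^{-N}\Bigl(\eps^2-(1-\eps^2)\sum_{1\le|S|\le4Q}\mathrm{bias}(S)\chi_S(u)\Bigr)\ge0 .
\]
Functions of $u$ are evaluated at $a\in[m]$ through $u_a$. Then $\E_\nu\chi_S=0$ for $1\le|S|\le4Q$, so the characters of degree at most $2Q$ are orthonormal in $L_2(\nu)$.

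We work with functions in $L_2(\nu)$ that take values in the space of the representation, and write $\hat f(S)=\E_\nu[f\chi_S]$. For a scalar function $P$, put $\|P\|_{\rm emp}^2=\frac1m\sum_aP(u_a)^2$.

Let $Z_i(a)=z_{a,i}$ if $(a,i)$ is a vertex and $x_a=\Gamma(u_a)$. Let $Z_i$ vanish at all other points, including the added copy of the cube. Neither $Z_i$ nor $\nu$ depends on $J$. Define
\[
f_j=A_j\,Z_{i(j)},\qquad E_T=\mathrm{span}\{\chi_{T\cup U}:\ U\subseteq[N]\setminus J,\ |U|\le Q\},
\]
where $T\subseteq J$, $|T|\le K$, and the span is taken with vector coefficients.

Call $a$ \emph{good} if $x_a=\Gamma(u_a)$ and $u_a$ is consistent. Let $\mathrm{bad}$ be the fraction of $[m]$ that is not good. By Claim~\ref{cl:cons}, $\E[\mathrm{bad}]\le\eta+\eps^2$.

All the $f_j$ vanish off the good points. At a good point $a$, each $z_{a,i}$ is assigned to exactly one $f_j(a)$, and the other $f_j(a)$ are zero. So the $f_j$ are orthogonal at every point, and $\sum_j\|f_j(a)\|^2\le1$. The constant function $v$ lies in $E_\emptyset$. By \eqref{eq:def} and \eqref{eq:smalldef}, condition (i) of Lemma~\ref{lem:key} holds with
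\begin{equation}\label{eq:zeta}
\zeta=\eps^2+\mathrm{bad}+1/m .
\end{equation}

\subsection{The Edges Give the Relations}

\begin{claim}\label{cl:edge}
If $j<j'$ and $j$ holds at $u_b$, then $\ip{f_j(a)}{f_{j'}(b)}=0$ for every $a$.
\end{claim}

\begin{proof}
Assume that both vectors are nonzero. Then $b$ is good, so $x_b$ violates literal $i(j)$. We cannot have $i(j')=i(j)$, because $j'$ would not be the first certificate for that literal holding at $u_b$. Thus $i(j)<i(j')$, and the vertices $(a,i(j))$ and $(b,i(j'))$ are adjacent.
\end{proof}

\begin{lemma}\label{lem:xi}
On $\mathcal E$, condition (ii) of Lemma~\ref{lem:key} holds with a random $\xi$ that satisfies $\E[\xi\one_{\mathcal E}]\le4\eps^2$.
\end{lemma}

\begin{proof}
Fix $j<j'$ and $\phi$ as in (ii). Let $\Theta f=\sum_T\phi(|T\setminus C_j|)f^T$, an operator of norm at most $1$. We must bound $\ip{f_j}{\Theta f_{j'}}$. Throughout, $U$ and $Y$ denote subsets of $[N]\setminus J$.

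\emph{Reduction to a commutator.} Every $T\subseteq J$ with $\phi(|T\setminus C_j|)\ne0$ has $|T|\le K$. We can therefore sum freely over $T\cap C_j$, and the kernel of $\Theta$ is
\[
\Theta(u,u')=\prod_{l\in C_j}(1+u_lu'_l)\sum_{T\subseteq J\setminus C_j}\ \sum_{|U|\le Q}\phi(|T|)\,\chi_{T\cup U}(u)\chi_{T\cup U}(u').
\]
It vanishes unless $u$ and $u'$ agree on $C_j$.

Suppose that $f_j(a)\ne0$, $\Theta(u_a,u_b)\ne0$ and $\psi_j(u_b)=1$. Then $j$ holds at $u_b$. Claim~\ref{cl:edge} now gives $\ip{f_j}{\Theta(\psi_jf_{j'})}=0$. Since also $\psi_jf_j=f_j$,
\begin{equation}\label{eq:comm}
\ip{f_j}{\Theta f_{j'}}=\ip{\psi_jf_j}{\Theta f_{j'}}-\ip{f_j}{\Theta(\psi_jf_{j'})} .
\end{equation}
The functions $f_j$ and $f_{j'}$ are supported on the sample and have norm at most $1$ at each point. So replacing $\psi_j$ by $P_j$ changes the right side by at most $2\|\psi_j-P_j\|_{\rm emp}$.

\emph{Only boundary terms remain.} A monomial $\chi_Y$ of $P_j$ avoids $J$ and has $|Y|\le W$. With $\chi_Y$ in place of $\psi_j$, the right side of \eqref{eq:comm} equals
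\[
\sum_{T,U}\phi(|T\setminus C_j|)\,\bigl(\one[|U|\le Q]-\one[|U\triangle Y|\le Q]\bigr)\,\bigl\langle\hat f_j(T\cup(U\triangle Y)),\ \hat f_{j'}(T\cup U)\bigr\rangle .
\]
In every nonzero term, both $|U|$ and $|U\triangle Y|$ lie in $(Q-W,Q+W]$. Define the seminorm
\[
\|f\|_\partial^2=\sum_{|T|\le K}\ \sum_{Q-W<|U|\le Q+W}\|\hat f(T\cup U)\|^2 .
\]
Bessel's inequality gives $\|f\|_\partial\le\|f\|$. By Cauchy--Schwarz, the contribution of $\chi_Y$ is at most $\|f_{j'}\|_\partial$ in absolute value. Hence
\begin{equation}\label{eq:one}
|\ip{f_j}{\Theta f_{j'}}|\le2\|\psi_j-P_j\|_{\rm emp}+M\|f_{j'}\|_\partial .
\end{equation}

\emph{The boundary terms are tiny.} Let
\[
\mathcal S=\{S\subseteq[N]:\ Q/2\le|S|\le2Q,\ |S\cap J|\le pQ/4\},\qquad
\Delta^2=\sum_i\sum_{S\in\mathcal S}\|\hat Z_i(S)\|^2 .
\]
Take any set $T\cup U$ occurring in $\|\cdot\|_\partial$, and change at most $W'$ of its elements. The result lies in $\mathcal S$, because $K+W+W'\le pQ/4$. Thus $\|\chi_SZ_i\|_\partial\le\Delta$ whenever $|S|\le W'$. Writing $A_{j'}=(A_{j'}-P'_{j'})+P'_{j'}$ gives
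\begin{equation}\label{eq:two}
\|f_{j'}\|_\partial\le\|A_{j'}-P'_{j'}\|_{\rm emp}+M'\Delta .
\end{equation}

Now fix the sample and $\sigma$, and average over $J$. The coefficients $\hat Z_i(S)$ are then fixed. Their squared norms, summed over all $i$ and all $|S|\le2Q$, total at most $1$. By the Chernoff bound, each fixed $S$ belongs to $\mathcal S$ with probability at most $e^{-pQ/16}$. Therefore $\E_J\Delta\le e^{-pQ/32}$.

Combining \eqref{eq:one} and \eqref{eq:two}, condition (ii) holds for all $\phi$ with
\[
\xi=\sum_{j<j'}\Bigl(2\|\psi_j-P_j\|_{\rm emp}+M\|A_{j'}-P'_{j'}\|_{\rm emp}\Bigr)+L^2MM'\Delta .
\]
For fixed $J$, the two empirical norms have expectations at most $\kappa$ and $\kappa/M$, since the $u_a$ are uniform. So $\E[\xi\one_{\mathcal E}]\le4L^2\kappa=4\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\mathcal E$, let $F$ be the projection of $f_\infty$ onto $\bigoplus_TE_T$. Lemma~\ref{lem:key}, \eqref{eq:zeta} and Lemma~\ref{lem:xi} give
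\[
\E\bigl[\|f_\infty-F\|^2\one_{\mathcal E}\bigr]=O(\eps^2+\eta).
\]
The scalar polynomial $P=\ip vF$ has degree at most $2Q$, and its squared coefficients sum to at most $1$. At every good $a$ we have $h_a=\ip v{f_\infty(a)}$. Therefore, on $\mathcal E$,
\begin{align*}
\frac{V(\bx,\sigma)}m\le\frac1m\sum_a\sigma_ah_a
&\le\mathrm{bad}+2\|f_\infty-F\|+\frac1m\sum_a\sigma_aP(u_a)\\
&\le\mathrm{bad}+2\|f_\infty-F\|+\Bigl(\sum_{|S|\le2Q}\Bigl(\frac1m\sum_a\sigma_a\chi_S(u_a)\Bigr)^2\Bigr)^{1/2}.
\end{align*}
The last term has expectation at most $\sqrt{(N+1)^{2Q}/m}\le\eps$. Outside $\mathcal E$ we use $V/m\le1$. Taking expectations gives $R_m(\mu)=O(\eps+\sqrt\eta)$.
\end{proof}

\section{Learning Algorithms}

\subsection{Learning Subject to Fairness Constraints}

Let $\cH$ be a class of classifiers of finite VC dimension that contains a constant classifier. As in \cite{KNRW}, assume an oracle that optimizes any linear function of the predictions of $\cH$ on a sample. We assume no oracle for $\cG$. Let $\mathrm{OPT}^*_\gamma$ be the infimum error of mixtures over $\cH$ that are $\gamma$-fair for \emph{all} subgroups defined by the protected attributes.

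\begin{theorem}\label{thm:fair}
For either notion of fairness, there is an algorithm that, with probability $1-\delta$, outputs a mixture over $\cH$ that is $(\gamma+O(\eps))$-fair for $\cG$ and has error at most $\mathrm{OPT}^*_\gamma+O(\eps)$. On $(s,d,c_0\eps^2)$-shallow populations, its time and number of oracle calls are polynomial in $\mathrm{VCDIM}(\cH)$ and the bound of Theorem~\ref{thm:csc}.
\end{theorem}

The algorithm replaces the exponentially many fairness constraints by two convex constraints given by $V$. The proof is in Appendix~\ref{app}.

\begin{remark}\label{rem:hard}
Every explicitly listed dataset is a shallow population. On such datasets it is NP-hard to distinguish a conjunction with agreement $1-\eps$ from the absence of any halfspace with agreement $1/2+\eps$ \cite{FGRW}. One may assume that the labels are nearly balanced, since otherwise a constant halfspace excludes the second case. Take $D=y$. Under statistical parity, $D$ is $(1/4-O(\eps))$-unfair to a conjunction in the first case, and $O(\eps)$-fair for $\cG$ in the second. An auditor that must return a conjunction would distinguish the cases. So would a learner for $\cH=\{0,1,D\}$ that competes with all mixtures fair for $\cG$.
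\end{remark}

\subsection{Learning DNF}

\begin{theorem}\label{thm:dnf}
There is an absolute constant $c_3>0$ such that $k$-term DNF formulas are PAC learnable to error $\eps$, from random examples, under every $(s,d,c_3\eps^2/k^2)$-shallow distribution. The running time is $\exp((\log(sk/\eps))^{O(d)})\cdot\mathrm{polylog}(1/\delta)$.
\end{theorem}

\begin{proof}
We use standard boosting, placing the weights in the costs so that the law of $x$ never changes. Let the terms be $g_1,\dots,g_k$, and write the label as $y\in\{\pm1\}$. Then $y\,(2\sum_lg_l-1)\ge1$ everywhere.

Maintain a score $F$, initially zero, with potential $\E\ln(1+e^{-yF(x)})$. Put $c=y/(1+e^{yF(x)})$ and $\rho=\eps/(16k+8)$. If $\Pr[yF\le0]>\eps$, then
\[
\E\Bigl[c\Bigl(2\sum_lg_l-1\Bigr)\Bigr]\ge\E|c|\ge\eps/2 .
\]
So some $g_l$, or the constant $-1$, has correlation at least $4\rho$ with $c$. Apply Theorem~\ref{thm:csc} with accuracy $\rho$, and compare its output with $-1$ on a fresh sample. This yields $h$ with $|h|\le1$ and $\E[ch]\ge2\rho$.

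The second derivative of the logistic loss is at most $1/4$. Replacing $F$ by $F+\rho h$ therefore lowers the potential by at least $\rho^2$. The potential starts at $\ln2$ and is nonnegative, so some score in the first $\lceil\rho^{-2}\rceil$ rounds has error at most $\eps$. Select a score on a fresh sample, and rescale $\eps$ and $\delta$.
\end{proof}

\begin{remark}
Adding all clauses of polylogarithmic width as new attributes keeps a population shallow. Hence Corollary~\ref{cor:audit} extends to CNF subgroups of polylogarithmic width. Likewise, Theorem~\ref{thm:dnf} extends to polynomial-size depth-three circuits with polylogarithmic bottom fan-in. The running times remain quasi-polynomial.
\end{remark}

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{cl:examples}]
(a) Suppose that there are $N_0$ factors with at most $q$ values each, and that each attribute reads at most $w$ of them. Sample each factor from $b=\lceil\log(N_0q/\eta)\rceil$ uniform bits. This changes the joint law by at most $\eta$. Each attribute becomes a decision tree of depth at most $wb$, hence a DNF with at most $2^{wb}$ terms.

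(b) A graph of treewidth $k$ has a set of at most $k+1$ nodes whose removal leaves components of at most half the size. Recursing gives a tree of separators of depth $O(\log n)$. By the Markov property we can sample the separators from the top down, each conditioned on its ancestors. Use one independent factor for each separator and each assignment to its ancestors. There are quasi-polynomially many factors, and each node adaptively reads $O(\log n)$ of them. So (a) applies.

(c) Each node is the OR of a biased coin and of the ANDs of its parents with further biased coins. Approximate each coin by a DNF on $O(\log(n/\eta))$ uniform bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Use the doubling procedure of Theorem~\ref{thm:csc} to find $m$ with $R_m(\mu)\le\eps$. Start it at a value polynomial in $\mathrm{VCDIM}(\cH)$, $n$, $1/\eps$ and $\log(1/\delta)$. Take this value large enough that the standard VC bound makes all empirical errors, and all empirical values of $\E[g\omega(D-\bar D)]$ with $g\in\cG$ and $D\in\cH$, accurate to within $\eps$ in every run below. Both quantities are affine in $D$, so the same accuracy holds for mixtures.

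Draw a sample of size $m$, and let $\Pi\subseteq[0,1]^m$ be the convex hull of the prediction vectors of $\cH$. For $\pi\in\Pi$ let $c(\pi)_a=\omega_a(\pi_a-\bar\pi)$, where $\bar\pi$ is the empirical base rate. Define
\[
\Psi(\pi)=\max_\pm\tfrac2m\,V\bigl(\bx,\pm c(\pi)/2\bigr).
\]
This function is convex. By \eqref{eq:relax}, it is at least the empirical unfairness of $\pi$ on every conjunction. For a sufficiently large absolute constant $c_4$, minimize
\[
\Omega(\pi)=\widehat{\mathrm{err}}(\pi)+\eps^{-1}\bigl(\Psi(\pi)-\gamma-c_4\eps\bigr)_+
\]
over $\Pi$ to accuracy $\eps$, and write the result as a mixture of vertices. The ellipsoid method does both in polynomial time, given a linear optimization oracle for $\Pi$ \cite[Chapters 4 and 6]{GLS}. Repeat on $O(\log(1/\delta))$ independent samples, and keep the run with the smallest objective.

Fix a benchmark mixture $D^*$ with error at most $\mathrm{OPT}^*_\gamma+\eps$. Let $\pi^*$ be its vector of acceptance probabilities on the sample. Put $c^*_a=\omega_a(\pi^*_a-\bar D^*)$ and $\bar c(x)=\E[c^*_a\mid x_a=x]$. Fairness on the subgroups $\{\pm\bar c>0\}$ gives $\E(\pm\bar c)_+\le\gamma$. Also, $\|c(\pi^*)-c^*\|_1=|\sum_ac^*_a|$. Since each $h_a$ lies in $[0,1]$, for either sign we have
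\[
\tfrac2mV\bigl(\bx,\pm c(\pi^*)/2\bigr)\le\tfrac1m\Bigl|\sum_ac_a^*\Bigr|+\tfrac1m\sum_a(\pm\bar c(x_a))_++\tfrac2mV\Bigl(\bx,\pm\bigl(c_a^*-\bar c(x_a)\bigr)_a/2\Bigr).
\]
Given $\bx$, the costs in the last term are independent, have mean zero, and lie in $[-1,1]$. Rounding them without bias produces uniform signs. By Jensen's inequality, that nonnegative term has expectation at most $2R_m(\mu)$.

It follows that $\E(\Psi(\pi^*)-\gamma)_+=O(R_m(\mu)+m^{-1/2})=O(\eps)$. By Markov's inequality, each run has $\Psi(\pi^*)\le\gamma+c_4\eps$ with probability at least $1/2$. So with probability $1-\delta$ the selected mixture $\pi$ has $\Omega(\pi)\le\mathrm{OPT}^*_\gamma+3\eps\le3$. This bounds its empirical error by $\mathrm{OPT}^*_\gamma+3\eps$, and gives $\Psi(\pi)\le\gamma+(c_4+3)\eps$. Uniform convergence completes the proof.
\end{proof}

\end{document}
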